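\documentclass[11pt]{scrartcl}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{Well-Posedness without Weak Compactness with Application to Learned Mesh Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mesh motion equation with a learned coefficient has to be solvable for all weights that can occur during training. Haubner, Hellan, Zeinhofer and Kuchta guarantee this by an existence and uniqueness theorem for the energy $\int_\Omega \Lambda(\|\nabla u\|^2)\,d\xi$ with convex $\Lambda$. Their proof relies on weak compactness, weak lower semicontinuity and the differentiability of superposition operators. We give a short proof that needs none of these tools. The parallelogram law shows that minimizing sequences are Cauchy sequences, and the monotonicity of difference quotients identifies minimizers with weak solutions. The growth condition on $\Lambda'$ and the regularity of the boundary can be dropped. In addition, we reduce the counterexample of the same authors for shallow input convex neural networks to one inequality at six points, which also yields the exact approximation error.
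\end{abstract}

\section{Introduction}

Simulations on moving domains need a rule that turns a displacement $g$ of the boundary into a displacement $u$ of the whole domain $\Omega \subset \mathbb R^d$. In \cite{HHZK}, Haubner, Hellan, Zeinhofer and Kuchta learn such a rule from data. Their hybrid approach determines $u$ from the partial differential equation (PDE)
\begin{align}\label{pde}
 -\mathrm{div}\big(\alpha(\|\nabla u\|^2)\nabla u\big)=0 ~~\text{in }\Omega,
 \quad u=g ~~\text{on }\partial\Omega,
\end{align}
where $\|\cdot\|$ is the Frobenius norm and $\alpha=2\Lambda'$ is built from an input convex neural network \cite{AXK}. The main theoretical result, \cite[Lemma 3]{HHZK}, concerns convex, strictly increasing functions $\Lambda$ that grow like $t^{p/2}$. It states that the associated energy has exactly one minimizer, and that the weak form of \eqref{pde} characterizes it.

The shortest earlier route to this result that we know is the direct method of the calculus of variations, see e.g. \cite[Sec. 8.2]{Evans} and \cite[Thm. 2.16]{Lindqvist}. It extracts a weakly convergent subsequence from a minimizing sequence by reflexivity, and passes to the limit by weak closedness of the admissible set and weak lower semicontinuity of the energy. Uniqueness is a separate argument, and a growth bound on the derivative of the integrand is used to obtain the PDE. In \cite{HHZK}, the last step rests on the Fr\'echet differentiability of superposition operators.

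A second classical idea is to show that a minimizing sequence converges in norm. It goes back to Levi \cite{Levi} for the Dirichlet integral and is familiar from the projection theorem in Hilbert spaces. For $p$-th powers, the required inequality is due to Clarkson \cite{Clarkson}, and Lamperti \cite[Lemma 2.1]{Lamperti} extended it to convex functions of a squared modulus. Two later works are closest to ours. In \cite{MR}, Lamperti's inequality is used to prove reflexivity of Orlicz spaces and to upgrade weak to strong convergence. In \cite[Thm. 4.2]{KM}, inequalities of Clarkson type show that minimizing sequences for the $p(x)$-Laplacian are Cauchy sequences.

In this work we observe that the hypotheses of \cite{HHZK} fit this second idea exactly. They ask for convexity in $\|\nabla u\|^2$, while the direct method exploits only convexity in $\nabla u$. The stronger property gives, in one line, an inequality from which both existence and uniqueness follow. The PDE is then obtained from the monotonicity of difference quotients, a standard device of convex analysis that requires no bound on $\Lambda'$. The ingredients are thus known, and our contribution is to show that they suffice for the full theorem. No weak topology or dual space appears. The inequality is also less than what the direct method presupposes: a usual proof that $L^p$ is reflexive \cite[Thm. 4.10]{Brezis} begins with its special case $\Lambda(t)=t^{p/2}$ and then needs the Milman--Pettis theorem.

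A further result of \cite{HHZK} is that shallow input convex ReLU networks do not approximate all convex functions of two or more variables. Exact representation by input convex networks is studied in \cite{BBHRY} by means of Newton polytopes. In \cite[Sec. 3.1]{Gammer}, a four-point inequality obstructs approximation by networks whose input weights have a prescribed sign. We argue in the same spirit, but with an inequality of Popoviciu type \cite{Popoviciu} that holds for arbitrary input weights.

Section \ref{sec:main} contains the complete proof of the well-posedness theorem. We apply it to the learned coefficient in section \ref{sec:nn}. The approximation result is stated in section \ref{sec:approx} and proved in appendix \ref{app}.

\section{Well-Posedness of the Hybrid PDE-NN Approach}

Let $\Omega\subset\mathbb R^d$ be open and bounded, $p\ge2$, $m\in\mathbb N$ and $g\in W^{1,p}(\Omega)^m$. We set
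\[
 W_0=W_0^{1,p}(\Omega)^m,\qquad W=g+W_0.
\]
If $\Omega$ is a Lipschitz domain, $W$ consists of the functions with the same trace as $g$, as in \cite{HHZK}. By the Poincar\'e inequality, $W$ is a complete metric space with distance $\|\nabla(v-w)\|_{L^p(\Omega)}$. This is the only fact about Sobolev spaces that enters the proof.

Let $\Lambda:[0,\infty)\to\mathbb R$ be convex, strictly increasing and continuously differentiable, and suppose that there are $a,b,c>0$ with
\begin{align}\label{growth}
 c\,t^{p/2}-a\le|\Lambda(t)|\le a+b\,t^{p/2}\qquad\text{for all } t\ge0.
\end{align}
We put $\alpha=2\Lambda'$ and study the optimization problem
\begin{align}\label{opt}
 \min_{u\in W}F(u),\qquad F(u)=\int_\Omega\Lambda(\|\nabla u\|^2)\,d\xi.
\end{align}
Subtracting a constant from $\Lambda$ changes neither $\alpha$ nor the minimizers, and it preserves \eqref{growth} with a larger $a$. Hence, we assume $\Lambda(0)=0$. Then $\Lambda(t)>0$ for $t>0$, and $0\le F<\infty$ on all of $W^{1,p}(\Omega)^m$.

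\subsection{Existence, uniqueness and characterization}\label{sec:main}

We start with the inequality of Clarkson and Lamperti, written for $F$.

\begin{lemma}\label{lem:mid}
For all $v,w\in W^{1,p}(\Omega)^m$,
\[
 F\Big(\frac{v+w}2\Big)+F\Big(\frac{v-w}2\Big)\le\frac{F(v)+F(w)}2.
\]
\end{lemma}

\begin{proof}
Let $s=\|\nabla\frac{v+w}2\|^2$ and $t=\|\nabla\frac{v-w}2\|^2$. By the parallelogram law, $s+t$ is the mean of $\|\nabla v\|^2$ and $\|\nabla w\|^2$. Therefore,
\[
 \Lambda(s)+\Lambda(t)\le\Lambda(s+t)\le\tfrac12\Lambda(\|\nabla v\|^2)+\tfrac12\Lambda(\|\nabla w\|^2).
\]
The first inequality holds because $\Lambda'$ is non-decreasing and $\Lambda(0)=0$, and the second is convexity. Integration over $\Omega$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Problem \eqref{opt} has exactly one minimizer. A function $u\in W$ is this minimizer if and only if
\begin{align}\label{weak}
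 \int_\Omega\alpha(\|\nabla u\|^2)\,\nabla u:\nabla\eta\,d\xi=0\qquad\text{for all }\eta\in W_0.
\end{align}
\end{theorem}

\begin{proof}
\emph{Existence and uniqueness.} For $\delta>0$ let $C_\delta=(1+a/\Lambda(\delta))/c$. Then
\[
 t^{p/2}\le\delta^{p/2}+C_\delta\Lambda(t)\qquad\text{for all }t\ge0,
\]
which is trivial for $t\le\delta$ and follows from \eqref{growth} and $\Lambda(t)\ge\Lambda(\delta)$ for $t>\delta$. Let $I=\inf_W F$ and $v,w\in W$. We insert $t=\|\nabla\frac{v-w}2\|^2$, integrate, and use lemma \ref{lem:mid}. Since $\frac{v+w}2\in W$, this gives
\begin{align}\label{key}
 \Big\|\nabla\frac{v-w}2\Big\|_{L^p(\Omega)}^p
 \le\delta^{p/2}|\Omega|+C_\delta\Big(\frac{F(v)+F(w)}2-I\Big).
\end{align}
As $\delta$ is arbitrary, any two minimizers coincide, and any sequence $(v_j)\subset W$ with $F(v_j)\to I$ is a Cauchy sequence. Let $u\in W$ be the limit of such a sequence. Along a subsequence, $\nabla v_j\to\nabla u$ almost everywhere, so Fatou's lemma yields $F(u)\le I$. Thus, $u$ is a minimizer.

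\emph{Characterization.} Let $u\in W$ and $\eta\in W_0$ be arbitrary. At almost every point of $\Omega$, the function $\tau\mapsto\Lambda(\|\nabla u+\tau\nabla\eta\|^2)$ is convex, being an increasing convex function of a convex function. Its difference quotients
\[
 q_\tau=\frac{\Lambda(\|\nabla u+\tau\nabla\eta\|^2)-\Lambda(\|\nabla u\|^2)}{\tau}
\]
therefore satisfy $q_{-1}\le q_\tau\le q_1$ for $0<|\tau|\le1$. Both bounds are integrable because $F$ is finite. By the chain rule and dominated convergence,
\[
 \frac{d}{d\tau}F(u+\tau\eta)\Big|_{\tau=0}
 =\int_\Omega\alpha(\|\nabla u\|^2)\,\nabla u:\nabla\eta\,d\xi
 \le\int_\Omega q_1\,d\xi=F(u+\eta)-F(u).
\]
In particular, the integral in \eqref{weak} exists. If $u$ is a minimizer, the derivative vanishes, which is \eqref{weak}. If \eqref{weak} holds, then $F(u+\eta)\ge F(u)$ for all $\eta\in W_0$, so $u$ is a minimizer.
\end{proof}

\begin{remark}
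Theorem \ref{thm:main} contains \cite[Lemma 3]{HHZK}, since conditions (10) and (15) of that paper imply \eqref{growth}. (The statement there points to problem (6), but its proof shows that (8), which is our \eqref{opt}, is meant.) The bound (11) on $\Lambda'$ and the Lipschitz boundary are not needed. The choice $\Lambda(t)=t^{p/2}$ is admissible, so the result for the $p$-Laplacian quoted in \cite[Lemma 1]{HHZK} is proved as well.
\end{remark}

\subsection{Application to the neural network}\label{sec:nn}

For fixed weights, the coefficient in \cite[Sec. 2.2]{HHZK} has the form
\[
 \alpha(s)=1+r(s-s_1)\,\widetilde\Lambda'(s)+r(s-s_2),\qquad 0<s_1<s_2.
\]
The network $\widetilde\Lambda$ is convex, non-decreasing and continuously differentiable with $\widetilde\Lambda(s)=\mathcal O(s)$ as $s\to\infty$. The function $r$ is a smoothed positive part, by which we mean that it is continuous, non-negative, non-decreasing and at bounded distance from $\max(\cdot,0)$.

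Since $0\le s\widetilde\Lambda'(s)\le\widetilde\Lambda(2s)-\widetilde\Lambda(s)=\mathcal O(s)$, the derivative $\widetilde\Lambda'$ is bounded on $[0,\infty)$. Hence, $\alpha$ is continuous and non-decreasing, and $\max(1,s-C)\le\alpha(s)\le C(1+s)$ for some $C>0$ and all $s\geq 0$. It follows that $\Lambda(t)=\frac12\int_0^t\alpha(s)\,ds$ meets our assumptions with $p=4$. By theorem \ref{thm:main}, equation \eqref{pde} has exactly one weak solution in $W^{1,4}(\Omega)^d$ for every such network and every $g\in W^{1,4}(\Omega)^d$.

\subsection{Approximation by shallow input convex networks}\label{sec:approx}

Let $\rho=\max(\cdot,0)$ be the ReLU function. Non-negative output weights can be moved inside $\rho$, so the shallow networks of \cite[Remark 1]{HHZK} are the functions
\begin{align}\label{shallow}
 f=\sum_{i=1}^N\rho\circ\ell_i,\qquad N\in\mathbb N,\quad\ell_i:\mathbb R^d\to\mathbb R\text{ affine}.
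\end{align}
In \cite[App. A]{HHZK}, an analysis of active sets and subgradients shows that the convex function
\[
 h(x)=\max(0,\,x_1+x_2,\,x_1-x_2)
\]
has positive distance from this class on squares centered at the origin. The argument in appendix \ref{app} avoids this analysis and determines the distance.

\begin{proposition}\label{prop:dist}
Let $d\ge2$ and $k>0$. Every $f$ of the form \eqref{shallow} satisfies
\[
 \max_{x\in[-k,k]^d}|f(x)-h(x)|\ge\frac k7,
\]
and equality holds for a network with $N=7$.
\end{proposition}

\section{Conclusion}

We proved the well-posedness theorem of \cite{HHZK}, under weaker assumptions, from the parallelogram law, completeness and the basic convergence theorems of integration. Estimate \eqref{key} shows in addition that every minimizing sequence converges in $W^{1,p}$. The existence argument depends on convexity in $\|\nabla u\|^2$, which the network architecture provides. It does not replace the direct method for integrands that are merely convex in $\nabla u$.

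\appendix

\section{Counterexample}\label{app}

We prove proposition \ref{prop:dist}. The class \eqref{shallow} is preserved by the scaling $f\mapsto f(k\,\cdot)/k$, by restriction to the $(x_1,x_2)$-plane, and by adding variables on which $f$ does not depend. Hence, it suffices to treat $k=1$ and $d=2$. We write $(x,y)$ for the coordinates and use the points
\[
 O=(0,0),\qquad R=(1,0),\qquad Q_\pm=(-1,\pm1),\qquad M_\pm=(\tfrac13,\pm\tfrac13).
\]
For a single neuron, the next lemma is the weighted Popoviciu inequality \cite{Popoviciu,BP} with weights $2,1,1$ and one non-negative term omitted. For ReLU it has an immediate proof.

\begin{lemma}\label{lem:six}
Every $f$ of the form \eqref{shallow} satisfies
\begin{align}\label{six}
 3f(M_+)+3f(M_-)\le2f(R)+4f(O)+f(Q_+)+f(Q_-).
\end{align}
\end{lemma}

\begin{proof}
Both sides are additive in $f$, so let $f=\rho\circ\ell$ with $\ell$ affine. Depending on the signs of $\ell(M_\pm)$, the left-hand side equals $0$ or one of
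\[
 3\ell(M_\pm)=2\ell(R)+\ell(Q_\pm),\qquad 3\ell(M_+)+3\ell(M_-)=2\ell(R)+4\ell(O).
\]
Each of these is at most the right-hand side, because $\ell\le f$ and $0\le f$.
\end{proof}

\subsection{Lower bound}

We have $h(M_\pm)=\frac23$, $h(R)=1$ and $h(O)=h(Q_\pm)=0$. If $|f-h|\le\epsilon$ at these six points, then \eqref{six} gives $4-6\epsilon\le2+8\epsilon$, i.e., $\epsilon\ge\frac17$. This excludes exact representation as well as approximation, which are the two claims of \cite[App. A]{HHZK}.

\subsection{Sharpness}

Define a network $f_*$ with seven neurons by
\[
 7f_*(x,y)=\rho(x+1)+\sum_{\sigma=\pm1}\big(\rho(\sigma y)+3\rho(x+\sigma y)+3\rho(x+2\sigma y-1)\big).
\]
Since $f_*$ and $h$ are even in $y$, we consider $[-1,1]\times[0,1]$. The lines $y=x$, $y=-x$ and $x+2y=1$ cut this rectangle into five triangles, and $f_*-h$ is affine on each of them. At their vertices we find
\[
\begin{array}{c|cccccc}
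 &(-1,0)&O&R&Q_+&M_+&(1,1)\\\hline
 7(f_*-h)&0&1&1&1&-1&1
\end{array}
\]
Hence, the maximum of $|f_*-h|$ on $[-1,1]^2$ is $\frac17$. This completes the proof of proposition \ref{prop:dist}.

\end{document}
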